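\documentclass[10pt,journal,compsoc]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{array}
\usepackage[colorlinks=true]{hyperref}

\newcolumntype{C}[1]{>{\centering\arraybackslash}m{#1}}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Reactive Users in Social Recommender Systems: A Short Proof that the\\ Clicking Probability Vanishes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
A recommendation system can shift the opinions of its users, and a user who notices the shift can respond by consuming less. Mollabagher and Naghizadeh model such a \emph{reactive} user as an agent that divides its clicking probability by $\kappa>1$ whenever its opinion has drifted by at least $\delta$. Their main theorem concerns one reactive agent, a fixed recommendation, and a population that otherwise always clicks: if permanent clicking would produce a limiting drift larger than $\delta$, then the clicking probability tends to zero almost surely. We prove this theorem at full strength in a few lines. One inequality for the mean clicking probability replaces the Borel--Cantelli and stopping-time constructions of the two earlier proofs. The same inequality yields a polynomial decay rate, whose exponent is attained in examples. We also show that the finite-horizon utility guarantee of the same work fails as stated. We prove a corrected guarantee for an agent that influences no one and whose sources of influence all lie on one side of its innate opinion.
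\end{abstract}

\begin{IEEEkeywords}
Opinion Dynamics, Recommendation Systems, Reactive Users, Almost Sure Convergence.
\end{IEEEkeywords}

\section{Introduction}\label{sec:introduction}

Recommendation systems select much of what people read and watch online, and sustained exposure to this selection can change what people think \cite{rossi,lanzetti}. In a social network the change also spreads from one user to the next \cite{sprenger}. One defense is available to every user, which is to click less often.

Mollabagher and Naghizadeh \cite{MN} formalize this defense as the \emph{adaptive decreasing} policy. A reactive agent clicks at random, and divides its clicking probability by a constant $\kappa>1$ each time the distance between its current and innate opinions reaches a tolerance. Their first main finding \cite[Prop.~2]{MN}, which we call the main theorem, concerns a single reactive agent among agents who always click on a fixed recommendation. It says that if the all-click steady state violates the tolerance strictly, then the reactive agent's clicking probability vanishes almost surely. Their long-run results on the reactive agent's opinion and utility rest on this theorem. In this paper, we ask how little is needed to prove it.

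Our first finding is that one inequality suffices (Proposition~\ref{prop:main}). Write $\gamma_k$ for the clicking probability at time $k$. As observed in \cite{MN}, some fixed number $M$ of consecutive clicks always forces a reduction. We weigh the chance of a reduction, at least $\gamma_k^M$, by its size, $(1-1/\kappa)\gamma_k$, and obtain
\[
\E[\gamma_k]-\E[\gamma_{k+M}]\;\ge\;(1-1/\kappa)\,\E[\gamma_k^{M+1}].
\]
The left side tends to zero because the numbers $\E[\gamma_k]$ converge. Since $\gamma_k$ is monotone, the theorem follows.

Our second finding concerns the finite-horizon guarantee \cite[Prop.~3]{MN}, under which the adaptive policy should have higher expected utility than a fixed clicking probability. That statement cannot be proved as it stands, because it fails in an example with three time steps (Section~\ref{sec:numerical}). Proposition~\ref{prop:finite} gives a corrected version under two assumptions on the network and the innate opinions.

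In summary, we contribute (i) a short, self-contained proof of the main theorem of \cite{MN}, (ii) under the same hypotheses, a decay rate for the mean clicking probability and convergence in mean of the opinions, and (iii) a counterexample to the finite-horizon guarantee, with a repair. The proof in (i) uses nothing from (ii) or (iii).

\section{Related Work}\label{sec:related}

\begin{table*}[t]
\centering
\footnotesize
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|C{2.3cm}||C{1.5cm}|C{4.3cm}|C{2.9cm}|C{3.4cm}|C{0.9cm}|}
\hline
Proof & Run of $M$ clicks? & Auxiliary construction & Countable union of null events? & Concluding step & Rate?\\
\hline\hline
\cite{MN}, Approach 1 & Yes & Uniform random variables, a reduction counter, independent block events & Over the final number of reductions & Second Borel--Cantelli lemma & No\\
\hline
\cite{MN}, Approach 2 & Yes & Uniform random variables, a recursive sequence of stopping times & Over lower bounds $1/\ell$ on $\gamma_k$ & Product bound over windows, repeated after each reduction & No\\
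\hline\hline
This work & Yes & None & No & The numbers $\E[\gamma_k]$ converge & Yes\\
\hline
\end{tabular}
\caption{Ingredients of the three proofs of the main theorem.}\label{table:comparison}
\end{table*}

The opinion dynamics studied here descend from the Friedkin--Johnsen model \cite{FJ}. Rossi et al.\ \cite{rossi} and Lanzetti et al.\ \cite{lanzetti} couple dynamics of this kind to a recommender, and Sprenger et al.\ \cite{sprenger} do so on a network. Reactive users were introduced in \cite{MN0}, with deterministic policies and no network. The stochastic policies and the networked model below are those of \cite{MN}.

The only earlier proofs of the main theorem that we know are the two in \cite{MN}. Both start from the deterministic fact that a long enough run of clicks forces a reduction. We take this idea from \cite{MN} and reprove it. Both then examine infinitely many time windows along a sample path, in order to exclude each level at which the clicking probability might stall. This second stage is most of each proof, and it is the part we replace. Table~\ref{table:comparison} compares the arguments.

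Deducing convergence from an expected decrease is the classical method of stochastic Lyapunov functions \cite{kushner}. Qin, Cao, and Anderson \cite{QCA} develop the variant in which the decrease is measured over several steps. Our inequality is of this type, and our observation is that the clicking probability is its own Lyapunov function. It decreases along every path, so we need neither their criteria nor the supermartingale convergence theorem. The lower bound in Corollary~\ref{cor:rate} borrows the standard calculation for Morris's approximate counter \cite{morris,flajolet}, in which the reciprocal of the update probability grows linearly in expectation.

\section{Model}\label{sec:model}

We recall the model of \cite{MN}. There are $n$ agents, with opinion vector $x_k\in[-1,1]^n$ at time $k=0,1,\ldots$ and innate opinions $x_0$. Social influence is given by a nonnegative row-stochastic matrix $W=(w_{ij})$ with rows $w_i^\top$. The weights $\alpha,\beta$ satisfy $0\le\beta\le\alpha$ and $0<\zeta:=\alpha+\beta\le1$. We put $b:=\beta/\zeta$, so that $\beta\le b\le 1/2$. Throughout, $\|\cdot\|$ is the maximum norm.

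\textbf{Opinion dynamics model:} At time $k$, agent $i$ either clicks on a recommendation $u\in[-1,1]$ ($c_{i,k}=1$) or skips it ($c_{i,k}=0$). Its next opinion is
\begin{equation}\label{eq:dynamics}
x_{i,k+1}=
\begin{cases}
\alpha x_{i,0}+\beta w_i^\top x_k+(1-\zeta)u, & c_{i,k}=1,\\
(1-b)x_{i,0}+b\,w_i^\top x_k, & c_{i,k}=0.
\end{cases}
\end{equation}
Both lines are convex combinations, so opinions remain in $[-1,1]^n$. When everyone clicks, the update is a map of this cube to itself with Lipschitz constant $\|\beta W\|=\beta<1$. Its fixed point, the \emph{all-click steady state}, is
\[
x^\star=(I-\beta W)^{-1}\big(\alpha x_0+(1-\zeta)u\mathbf 1\big)\in[-1,1]^n .
\]

\textbf{Agents' utility:} As in the utility results of \cite{MN}, each click earns a unit reward. For a horizon $K$ and a weight $\lambda\in[0,1]$, agent $i$ receives
\begin{equation}\label{eq:utility}
U_{i,K}=\frac{\lambda}{K}\sum_{k=0}^{K-1}c_{i,k}-(1-\lambda)\,|x_{i,K}-x_{i,0}|.
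\end{equation}

\section{Agent's and Platform's Policies}\label{sec:policy}

\subsection{Agent's Policies}

One agent $s$ is singled out, and all other agents click at every step. We abbreviate $c_k:=c_{s,k}$. The \emph{history} at time $k$ is $(c_0,\ldots,c_{k-1})$, and it determines $x_k$. Given the history, agent $s$ clicks with probability $\gamma_k$, where $\gamma_0\in(0,1]$ is a constant.

Under the \emph{fixed} policy, $\gamma_k=\gamma_0$ for all $k$. Under the \emph{adaptive decreasing} policy, with parameters $\kappa>1$ and $\delta>0$,
\[
\gamma_{k+1}=
\begin{cases}
\gamma_k/\kappa, & \text{if } |x_{s,k+1}-x_{s,0}|\ge\delta,\\
\gamma_k, & \text{otherwise.}
\end{cases}
\]
We call the first case a \emph{reduction} at time $k+1$. It removes the fraction $\theta:=1-1/\kappa$ of the clicking probability.

\subsection{Platform's Policy}

As in all analytical results of \cite{MN}, the platform shows the same recommendation $u$ to every agent at every step.

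\section{Analysis}\label{sec:analysis}

We first prove the main theorem, in full. We then turn to opinions and utilities, for which complete proofs are in the Appendix.

\subsection{The clicking probability $\gamma_k$}

The following is \cite[Prop.~2]{MN}. It is stated there with the additional hypotheses that $\gamma_0=1$ and that $s$ influences no other agent. We use neither.

\begin{proposition}\label{prop:main}
Let agent $s$ follow the adaptive decreasing policy with $\kappa>1$, and let all other agents always click. If $|x^\star_s-x_{s,0}|>\delta$, then
\[
\mathbb P\Big(\lim_{k\to\infty}\gamma_k=0\Big)=1 .
\]
\end{proposition}

\begin{proof}
Fix an integer $M\ge1$ with
\begin{equation}\label{eq:M}
2\beta^M\le |x^\star_s-x_{s,0}|-\delta ,
\end{equation}
and condition on the history at time $k$. Each click by $s$ multiplies the distance from the opinion vector to $x^\star$ by at most $\beta$. Hence $M$ clicks in a row would give $\|x_{k+M}-x^\star\|\le2\beta^M$, and so $|x_{s,k+M}-x_{s,0}|\ge\delta$. An unbroken run of clicks from time $k$ therefore meets its first reduction after $m\le M$ clicks, where $m$ is determined by $x_k$. Until then the clicking probability stays at $\gamma_k$, so these $m$ clicks occur with probability $\gamma_k^m\ge\gamma_k^M$. The reduction removes $\theta\gamma_k$.

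The sequence $\gamma_k$ never increases, so it has a limit $\gamma_\infty\ge0$, and averaging over histories gives
\begin{equation}\label{eq:key}
\E[\gamma_k]-\E[\gamma_{k+M}]\;\ge\;\theta\,\E[\gamma_k^{M+1}]\;\ge\;\theta\,\E[\gamma_\infty^{M+1}].
\end{equation}
The numbers $\E[\gamma_k]$ are nonincreasing and nonnegative, so the left side tends to $0$. Thus $\E[\gamma_\infty^{M+1}]=0$, that is, $\gamma_\infty=0$ almost surely.
\end{proof}

In words, a clicking probability that stayed positive would keep losing a fixed amount in expectation, although it has at most $1$ to lose. Read as a recursion, \eqref{eq:key} also tells us how fast the loss occurs.

\begin{corollary}\label{cor:rate}
In the setting of Proposition~\ref{prop:main}, if $M\ge1$ satisfies \eqref{eq:M}, then for all $k\ge0$,
\[
\E[\gamma_k]\le\big(1+\theta M\lfloor k/M\rfloor\big)^{-1/M}.
\]
For every $M\ge1$ and $\kappa>1$, there is an instance satisfying \eqref{eq:M} in which $\E[\gamma_k]\ge(1+\kappa^{M^2}k)^{-1/M}$ for all $k\ge 0$.
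\end{corollary}

Thus no bound that depends only on $M$ and $\kappa$ can have a better exponent than the one obtained from \eqref{eq:key}.

\subsection{Expected opinions}

Let $F$ be the update \eqref{eq:dynamics} in which $s$ skips and everyone else clicks. It maps $[-1,1]^n$ to itself with Lipschitz constant at most $b<1$, so it has a unique fixed point $x^\circ$. This point has a simple form under the following assumption from \cite{MN}. The subscript $-s$ refers to the agents other than $s$.

\begin{assumption}\label{ass:no-outgoing}
No other agent places weight on $s$: $w_{is}=0$ whenever $i\ne s$.
\end{assumption}

\begin{corollary}\label{cor:opinion}
In the setting of Proposition~\ref{prop:main}, $\E\|x_k-x^\circ\|\to0$ and
\[
\lim_{K\to\infty}\E[U_{s,K}]=-(1-\lambda)\,|x^\circ_s-x_{s,0}|.
\]
If Assumption~\ref{ass:no-outgoing} also holds, then $x^\circ_{-s}=x^\star_{-s}$ and
\[
x^\circ_s=\frac{(1-b)x_{s,0}+b\,w_{s,-s}x^\star_{-s}}{1-b\,w_{ss}} .
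\]
\end{corollary}

This recovers the limit of the expected opinions in \cite[Cor.~4]{MN}. It does not mean that the agent has a last click, as the discussion in \cite{MN} suggests. Suppose that $|x^\circ_s-x_{s,0}|<\delta$, as happens when $W=I$. On a path with finitely many clicks we have $x_k\to x^\circ$, so there are finitely many reductions and $\gamma_\infty>0$. By Proposition~\ref{prop:main}, such an agent almost surely clicks infinitely often.

\subsection{Agent's expected utilities}

We now compare the two policies, both started at $\gamma_0$, over a finite horizon $K$. To fix the sign of the drift we use the following assumption.

\begin{assumption}\label{ass:sign}
We have $u\ne x_{s,0}$. With $\sigma:=\operatorname{sign}(u-x_{s,0})$, we have $\sigma(x_{j,0}-x_{s,0})\ge0$ for every agent $j$ reachable from $s$ by steps $i\to i'$ with $w_{ii'}>0$.
\end{assumption}

This is stronger than \cite[Assumption~2]{MN}, which constrains only the direct neighbors of $s$. We include indirect neighbors because they can pull a direct neighbor across $x_{s,0}$.

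Under Assumption~\ref{ass:no-outgoing}, the sequence $x_{-s,k}$ is deterministic and does not depend on the policy of $s$. With the convention $\rho^0=1$, define
\begin{align*}
\rho&:=\big(b+(\beta-b)\gamma_0\big)w_{ss},\\
\bar z_k&:=\sigma(w_{s,-s}x_{-s,k}-x_{s,0})+w_{ss},\\
g_k&:=(1-\zeta)\big(|u-x_{s,0}|-b\bar z_k\big),\\
G_t&:=\sum_{k=t}^{K-1}\rho^{K-1-k}g_k,
\end{align*}
and, when $G_t>0$,
\[
\Lambda_t:=\Bigg(1+\frac{\sum_{j=1}^{K-t}(1-\kappa^{-j})}{K\theta\,G_t}\Bigg)^{-1}.
\]
For $\sigma=1$ these are the quantities of \cite[Prop.~3]{MN}. For $\sigma=-1$ we have reversed the sign of the term $w_{ss}$ in $g_k$. That proposition asserts that the adaptive policy has the higher expected utility if a reduction occurs by time $K$ and $\lambda<\Lambda_{M'}$, where
\[
M':=\min\big\{m:\ \beta^m(1+\|x^\star\|)\le|x^\star_s-x_{s,0}|-\delta\big\}.
\]
Its proof takes $M'$ to be the earliest possible time of a reduction. However, $M'$ clicks are only sufficient for a reduction, and fewer may do. Section~\ref{sec:numerical} shows that the assertion itself fails. The corrected statement uses the times at which reductions can really occur.

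\begin{proposition}\label{prop:finite}
Suppose that Assumptions~\ref{ass:no-outgoing} and~\ref{ass:sign} hold. Let $\mathcal T$ be the set of times in $\{1,\ldots,K-1\}$ at which a reduction has positive probability, and suppose that $\mathcal T\neq\emptyset$. The adaptive policy has strictly higher expected utility than the fixed policy under either of the following conditions:
\begin{enumerate}
\item[(i)] $\lambda(K-t)<(1-\lambda)K\,G_t$ for every $t\in\mathcal T$;
\item[(ii)] $\gamma_0=1$ and, with $T:=\min\mathcal T$, we have $g_k>0$ for $T\le k<K$ and $\lambda<\Lambda_T$.
\end{enumerate}
\end{proposition}

\emph{Proof sketch.} We rederive the recursion of \cite{MN} for the difference between the mean drifts. It bounds the utility gain below by a linear form in the numbers $\gamma_0-\E[\gamma_k]$. These numbers are nondecreasing, so summation by parts gives (i). Part (ii) is the calculation of \cite{MN} with the true first reduction time $T$ in place of $M'$.\hfill\qedsymbol

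Intuitively, condition (i) says that every reduction pays for itself. Each unit of clicking probability given up at time $t$ costs $\lambda(K-t)/K$ in consumption, and the bound credits it with $(1-\lambda)G_t$ in avoided drift.

\section{Numerical Example}\label{sec:numerical}

We now give the counterexample to \cite[Prop.~3]{MN}, by exact enumeration. Take any $n$, and
\begin{equation}\label{eq:instance}
W=I,\ \ x_0=0,\ \ u=1,\ \ \alpha=\tfrac25,\ \ \beta=\tfrac1{10},\ \ \gamma_0=1 .
\end{equation}
A click sends the opinion $x$ of agent $s$ to $1/2+x/10$, a skip sends it to $x/5$, and $x^\star=\frac59\mathbf 1$. Let $\delta=9/20$, $\kappa=2$, $K=3$, and $\lambda=1/2$. Assumptions~\ref{ass:no-outgoing} and~\ref{ass:sign} hold, and $x^\star_s-x_{s,0}>\delta$. The first click is certain and gives $x_{s,1}=1/2\ge\delta$, so a reduction occurs at time $1$.

Here $M'$ is the least $m$ with $\frac{14}{9}10^{-m}\le\frac{19}{180}$, which is $2$. Also $g_k=2/5$ for all $k$, so $G_2=2/5$ and $\Lambda_2=6/11>\lambda$. All hypotheses of \cite[Prop.~3]{MN} are therefore met.

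\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|c|c|}
\hline
$(c_0,c_1,c_2)$ & $x_{s,2}$ & $\gamma_2$ & Probability & $x_{s,3}$\\
\hline\hline
$(1,1,1)$ & $0.55$ & $1/4$ & $1/8$ & $0.555$\\
$(1,1,0)$ & $0.55$ & $1/4$ & $3/8$ & $0.11$\\
$(1,0,1)$ & $0.1$ & $1/2$ & $1/4$ & $0.51$\\
$(1,0,0)$ & $0.1$ & $1/2$ & $1/4$ & $0.02$\\
\hline
\end{tabular}
\caption{All paths of the adaptive policy in the counterexample.}\label{table:paths}
\end{table}

Table~\ref{table:paths} lists the four paths of the adaptive policy. They give $15/8$ expected clicks and an expected drift of $0.243125$, so the expected utility is
\[
\tfrac12(0.625-0.243125)=0.1909375 .
\]
The fixed policy always follows the first path and earns $\frac12(1-0.555)=0.2225$. The adaptive policy is thus strictly worse, contrary to the assertion.

In this example the adaptive policy wins exactly when $\lambda<499/1099\approx0.454$. Proposition~\ref{prop:finite}(i), with $\mathcal T=\{1,2\}$ and $G_1=11/25$, certifies the range $\lambda<33/83\approx0.398$.

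\section{Conclusion}\label{sec:conclusion}

We proved the main theorem of \cite{MN} by following the mean of the clicking probability. Under the hypotheses of that theorem, one inequality gives almost sure convergence and a decay rate, and the long-run opinions follow. We also refuted the finite-horizon utility guarantee as stated and proved a corrected one under Assumptions~\ref{ass:no-outgoing} and~\ref{ass:sign}. All of our results concern one reactive agent and a fixed recommendation. Several interacting reactive agents, and platforms that adapt their recommendations, are natural next cases.

\appendix

\subsection*{1. Proof of Corollary~\ref{cor:rate}}

\begin{proof}
Let $a_j:=\E[\gamma_{jM}]\in(0,1]$. By \eqref{eq:key} and Jensen's inequality, $a_{j+1}\le a_j(1-\theta a_j^M)$. Since $(1-t)^{-M}\ge1+Mt$ for $0\le t<1$,
\[
a_{j+1}^{-M}\ge a_j^{-M}+\theta M .
\]
Hence $a_j^{-M}\ge1+\theta Mj$. The upper bound follows because $\E[\gamma_k]\le a_{\lfloor k/M\rfloor}$.

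For the lower bound, take the instance \eqref{eq:instance} with $\delta=5/9-2\cdot10^{-M}>0$, so that \eqref{eq:M} holds with equality. The opinion of $s$ stays in $[0,5/9)$. Put $e_k:=5/9-x_{s,k}$. A click divides $e_k$ by $10$, and $e_k\ge4/9$ at time $0$ and after every skip. A reduction at time $k$ requires
\[
e_k\le2\cdot10^{-M}<\tfrac49\cdot10^{-(M-1)} .
\]
It therefore requires $k\ge M$ and $c_{k-M}=\cdots=c_{k-1}=1$. Given the history at time $k-M$, this has probability at most $\gamma_{k-M}^M$.

The increment $\gamma_k^{-M}-\gamma_{k-1}^{-M}$ is zero unless there is a reduction at time $k$. It is always at most $\kappa^{M^2}\gamma_{k-M}^{-M}$ for $k\ge M$, because $\gamma_k\ge\kappa^{-M}\gamma_{k-M}$. Each increment thus has expectation at most $\kappa^{M^2}$. By Jensen's inequality,
\[
(\E[\gamma_k])^{-M}\le\E[\gamma_k^{-M}]\le1+\kappa^{M^2}k . \qedhere
\]
\end{proof}

\subsection*{2. Proof of Corollary~\ref{cor:opinion}}

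\begin{proof}
We have $\|x_{k+1}-F(x_k)\|\le2c_k$, since the two vectors lie in the cube and agree when $c_k=0$. So $r_k:=\E\|x_k-x^\circ\|\in[0,2]$ satisfies
\[
r_{k+1}\le b\,r_k+2\,\E[\gamma_k].
\]
Corollary~\ref{cor:rate} gives $\E[\gamma_k]\to0$. Hence $\limsup r_k\le b\limsup r_k$, and $r_k\to0$. The limit of the expected utility follows from \eqref{eq:utility} and $\E[c_k]=\E[\gamma_k]\to0$.

Under Assumption~\ref{ass:no-outgoing}, both $x^\circ_{-s}$ and $x^\star_{-s}$ are fixed points of the contraction $y\mapsto\alpha x_{-s,0}+\beta W_{-s,-s}\,y+(1-\zeta)u\mathbf 1$, so they are equal. Solving coordinate $s$ of $x^\circ=F(x^\circ)$ then gives the formula for $x^\circ_s$.
\end{proof}

\subsection*{3. Proof of Proposition~\ref{prop:finite}}

\begin{proof}
Under either policy, put
\begin{gather*}
y_k:=\sigma(x_{s,k}-x_{s,0}),\qquad z_k:=\sigma(w_s^\top x_k-x_{s,0}),\\
h_k:=(1-\zeta)\big(|u-x_{s,0}|-bz_k\big).
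\end{gather*}
An agent reachable from $s$ (including $s$) averages only its innate opinion, the recommendation, and opinions of agents reachable from $s$. By Assumption~\ref{ass:sign} and induction, $\sigma(x_{j,k}-x_{s,0})\ge0$ for all such agents $j$ and all $k$. In particular, $y_k=|x_{s,k}-x_{s,0}|$. Also $\sigma x_{s,k}\le1$ gives $z_k\le\bar z_k$, and so $h_k\ge g_k$.

Since $\beta=b\zeta$, the update \eqref{eq:dynamics} reads $y_{k+1}=bz_k+c_kh_k$. The history at time $k$ determines $z_k$ and $h_k$, so
\[
\E[y_{k+1}]=\E[bz_k+\gamma_0h_k]-\E[(\gamma_0-\gamma_k)h_k].
\]
By Assumption~\ref{ass:no-outgoing}, $z_k-w_{ss}y_k$ is deterministic and is the same under both policies. The same is then true of $bz_k+\gamma_0h_k-\rho y_k$.

Let $d_k$ be the value of $\E[y_k]$ under the fixed policy minus its value under the adaptive policy, and let $\Delta_k:=\gamma_0-\E[\gamma_k]$ under the adaptive policy. The term $\E[(\gamma_0-\gamma_k)h_k]$ is zero under the fixed policy and is at least $g_k\Delta_k$ under the adaptive one. Therefore
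\[
d_{k+1}\ge\rho\,d_k+g_k\Delta_k,\qquad d_0=\Delta_0=0 .
\]
The gain in expected utility from the adaptive policy is $D:=(1-\lambda)d_K-\frac\lambda K\sum_{k=0}^{K-1}\Delta_k$. As $\rho\ge0$, we may iterate the recursion and then sum by parts:
\begin{align}
D&\ge\sum_{k=1}^{K-1}\Delta_k\Big((1-\lambda)\rho^{K-1-k}g_k-\frac\lambda K\Big)\label{eq:gain1}\\
&=\sum_{t=1}^{K-1}(\Delta_t-\Delta_{t-1})\Big((1-\lambda)G_t-\lambda\frac{K-t}{K}\Big).\label{eq:gain2}
\end{align}
The difference $\Delta_t-\Delta_{t-1}=\E[\gamma_{t-1}-\gamma_t]$ is positive for $t\in\mathcal T$ and zero for the other $t$ in the sum. Under (i), \eqref{eq:gain2} therefore gives $D>0$.

Under (ii), the agent clicks with certainty until its first reduction, which thus occurs at time $T$ with probability one. Hence $\Delta_k=0$ for $k<T$, and $\theta\le\Delta_k\le1-\kappa^{-(k-T+1)}$ for $k\ge T$. Since $g_k>0$ for $T\le k<K$, \eqref{eq:gain1} gives
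\[
D\ge(1-\lambda)\theta\,G_T-\frac\lambda K\sum_{j=1}^{K-T}(1-\kappa^{-j}),
\]
which is positive when $\lambda<\Lambda_T$.
\end{proof}

\end{document}
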